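# Finite-Time Gains from Relabeling One Graph in Distributed Two-Time-Scale Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed two-time-scale stochastic approximation, the agents exchange their fast iterates over one graph and their slow iterates over another. We ask whether anything is gained by making the second graph a relabeled copy of the first. We determine the mean square error of the slow iterates up to constant factors for every pair of connected undirected graphs with lazy weights, and find that it depends on how the two graphs are overlaid. Suppose that only the fast equation differs across the $N$ agents, as in gradient temporal difference learning. On two identical rings, the centralized accuracy is reached after $\Theta(N^{27/7})$ iterations. A random relabeling of one ring reduces this to $\Theta(N^{24/7})$ in expectation. A Fibonacci relabeling reduces it to $\Theta(N^{15/7})$, which no fast graph can improve. More generally, any two connected graphs of bounded degree can be overlaid so that $O((N\log N)^{15/7})$ iterations suffice.

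## 1. Introduction

Two-time-scale stochastic approximation (SA) solves two coupled equations from noisy observations, using a large step size for one unknown and a small one for the other. Doan and Romberg [6] introduced a distributed linear version in which each unknown has its own communication graph. They proved a mean square error bound of order $k^{-2/3}$, in which the network enters through the worse of the two spectral gaps. That bound gives no reason to use two different graphs.

This paper asks whether there is such a reason. To separate the question from that of choosing a better graph, we keep both graphs and change only which agent sits at which vertex of one of them. Such a relabeling preserves both spectra and the total number of messages.

For the centralized linear method, the $1/k$ rate of the slow iterate was established asymptotically in [10] and in finite time in [9]. Finite-time bounds for decentralized SA with one time scale appear in [16, 19]. The cost of a network is commonly measured by the *transient time*, the number of iterations needed to reach the centralized accuracy. For distributed stochastic gradient descent with spectral gap $1-\sigma$, its worst-case order is $N/(1-\sigma)^2$ [14]. Bias correction gives the bound $\tilde O(N/(1-\sigma))$ [18]. On a ring these are $N^5$ and $\tilde O(N^3)$.

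The closest works with several mixing matrices are [3] and [5]. The gradient tracking bounds in [3] allow different graphs and depend on each through its own spectral gap. In [5], gradients may be mixed with a separate matrix, which is fitted to the agents' data. In physics, diffusion on two coupled layers is known to be sometimes faster than on either layer [7]. To our knowledge, the effect of relabeling on a distributed SA method has not been determined.

**Main Contribution.** We prove matching upper and lower bounds for the method of [6], for each pair of graphs. The bounds contain the norm of a product of two Laplacian inverses, which can be far smaller than the product of their norms. We then show that any two connected bounded-degree graphs can be overlaid so that this norm is $\tilde O(N^2)$, whereas it can be of order $N^4$ for identical graphs. When only the fast equation is heterogeneous, this lowers the worst-case exponent of the transient time from $27/7$ to the optimal $15/7$. The relabeling does not depend on the data. For rings and tori, we give an explicit relabeling that performs as well as a complete fast graph. No bound that treats the two graphs separately can detect these gains.

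## 2. Distributed linear two-time-scale stochastic approximation

Each node $i\in\{1,\dots,N\}$ has vectors $b_1^i,b_2^i\in\mathbb R^d$, and all nodes have the same matrices $A_{11},A_{12},A_{21},A_{22}\in\mathbb R^{d\times d}$. A bar denotes an average over the nodes. The nodes seek the solution of
$$A_{11}x^*+A_{12}y^*=\bar b_1,\qquad A_{21}x^*+A_{22}y^*=\bar b_2 .$$
Starting from $x_0^i=y_0^i=0$, they run the method of [6],
$$x_{k+1}^i=\sum_j w_{ij}x_k^j-\alpha_k\big(A_{11}x_k^i+A_{12}y_k^i-b_1^i+\xi_k^i\big),\tag{1}$$
$$y_{k+1}^i=\sum_j v_{ij}y_k^j-\beta_k\big(A_{21}x_k^i+A_{22}y_k^i-b_2^i+\psi_k^i\big),\tag{2}$$
with step sizes
$$\alpha_k=\frac{\alpha_0}{(k+1)^a},\qquad \beta_k=\frac{\beta_0}{k+1},\qquad \alpha_0,\beta_0>0,\quad \tfrac12<a<1 .$$
The choice in [6] is $a=2/3$. We call $W=[w_{ij}]$ the *fast graph* and $V=[v_{ij}]$ the *slow graph*. A *relabeling* of a matrix $W_0$ is a matrix $\Pi W_0\Pi^T$, where $\Pi$ is a permutation matrix.

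### 2.1 Motivating applications

Relabeling helps when the nodes differ in $b_1^i$ but agree on $b_2^i$. The distributed gradient temporal difference method that motivates [6] has this structure. The private rewards enter only through $b_1^i$, and $b_2^i=0$. The slow iterate holds the value function parameters, so its error is the one of interest.

The same structure arises when $x$ is a gossiped momentum buffer and the local objectives are quadratics with a common Hessian $H$. In that case $A_{11}=A_{21}=I$, $A_{12}=-H$, $A_{22}=0$ and $b_2^i=0$. As in [6], we model the sampling error by independent additive noise.

### 2.2 Assumptions and notation

**Assumption 1.** Let $\Delta=A_{22}-A_{21}A_{11}^{-1}A_{12}$. The eigenvalues of $A_{11}$ have positive real parts, those of $\beta_0\Delta$ have real parts greater than $1$, and $A_{21}\ne0$.

**Assumption 2.** For $l=1,2$, we have $\|\bar b_l\|\le R$ and $\frac1N\sum_i\|b_l^i-\bar b_l\|^2\le R_l^2$.

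**Assumption 3.** The matrices $W$ and $V$ are symmetric and stochastic, with diagonal entries at least $1/2$. Their graphs are connected, and $N\ge2$.

**Assumption 4.** The vectors $(\xi_k^i,\psi_k^i)$ are independent over $i$ and $k$, with mean zero and common covariance $\Gamma\succ0$.

The conditions $A_{21}\neq0$ and $\Gamma\succ0$ are needed only for the lower bounds.

The letters $c,C$ denote positive constants that depend only on $A,\Gamma,R,\alpha_0,\beta_0,a$ and may change from line to line. The symbols $\lesssim,\gtrsim,\asymp$ hide such constants.

Let $L=I-W$ and $M=I-V$. On $\mathbf 1^\perp$, their eigenvalues lie in $(0,1]$. Writing $^+$ for the pseudoinverse, define
$$\tau=\|M^+\|,\qquad \kappa=\operatorname{tr}M^+,\qquad \Lambda=\|M^+L^+\|,$$
$$F_k=\alpha_k(\alpha_kI+L)^{-1},\qquad \chi_k=\|M^+F_k\| .$$
Here $\tau\ge1$ is the relaxation time of the slow graph and $\kappa\ge N-1$ is its Kemeny constant. The numbers $\Lambda$ and $\chi_k$ depend on how the graphs are overlaid.

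For $t\le k$, the eigenvalues of $F_k^{-1}F_t$ lie in $[1,\alpha_t/\alpha_k]$. Also $\|F_k^{-1}\|\le(1+\alpha_k)/\alpha_k$ and $\|LF_k\|\le\alpha_k$. Hence
$$\chi_k\le\chi_t\le\frac{\alpha_t}{\alpha_k}\chi_k\quad(t\le k),\qquad \frac{\alpha_k\tau}{1+\alpha_k}\le\chi_k\le\min\{\tau,\alpha_k\Lambda\}.\tag{3}$$

## 3. Finite-time bounds and the effect of relabeling

Define the worst-case error and consensus error of the slow iterates by
$$\mathcal E_k=\sup_b\frac1N\sum_i\mathbb E\|y_k^i-y^*\|^2,\qquad \mathcal D_k=\sup_b\frac1N\sum_i\mathbb E\|y_k^i-\bar y_k\|^2 .$$
The suprema are over all data satisfying Assumption 2. In particular, the data may be chosen after the graphs.

**Theorem 1.** *Suppose that Assumptions 1–4 hold. For all $k\ge C\tau\log(2\tau)$,*
$$\mathcal D_k\asymp\frac1{k^2}\Big(\frac\kappa N+R_1^2\chi_k^2+R_2^2\tau^2\Big),\qquad \mathcal E_k\asymp\frac1{Nk}+\mathcal D_k .$$

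The term $1/(Nk)$ is the error of the centralized method with all $N$ samples. We therefore define the transient time $T(W,V)$ as the least positive integer such that $\mathcal D_k\le1/(Nk)$ for all $k\ge T(W,V)$.

Call a mixing matrix *$\omega$-connected* if its edges of weight at least $\omega$ connect all the nodes. Any connected graph of maximum degree $D$, with edge weights $1/(2D)$, satisfies Assumption 3 and is $1/(2D)$-connected.

In the next two theorems, Assumptions 1–4 hold with
$$a=2/3,\qquad R_1>0,\qquad R_2=0 .$$
The constants may also depend on $R_1$ and $\omega$, and $N$ is larger than such a constant.

**Theorem 2.** *Let $V$ be $\omega$-connected.*

*(a) With one graph for both iterates, $T(V,V)\asymp\kappa+N^{3/7}\tau^{12/7}$.*

*(b) If $W$ is a uniformly random relabeling of $V$, then*
$$\mathbb E\,T(W,V)\lesssim\kappa+N^{3/7}\tau^{3/2}(\log N)^{6/7}.$$

*(c) Every $\omega$-connected $W_0$ satisfying Assumption 3 has a relabeling $W$, depending only on $W_0$ and $V$, such that*
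$$\Lambda\lesssim N^2(\log N)^{5/2}\qquad\text{and}\qquad T(W,V)\lesssim(N\log N)^{15/7}.$$

*(d) Every fast graph $W$ satisfies $T(W,V)\gtrsim\kappa+N^{3/7}\tau^{6/7}$.*

A ring has $\tau\asymp N^2$, so (d) shows that the exponent $15/7$ in (c) is optimal. On rings and tori, the lower bound (d) is attained by an explicit relabeling.

**Theorem 3.** *Fix $\nu\ge1$. Let $V$ be the torus $\mathbb Z_n^\nu$, with $N=n^\nu$ and weight $1/(4\nu)$ on each step $\pm e_j$. Then*
$$T(V,V)\asymp N^{\max\{1,\,(3\nu+24)/(7\nu)\}} .$$
*If $g<n$ are consecutive Fibonacci numbers and $W$ is the relabeling of $V$ with steps $\pm ge_j$, then*
$$T(W,V)\asymp\min_{W'}T(W',V)\asymp N^{\max\{1,\,(3\nu+12)/(7\nu)\}},$$
*where the minimum is over all fast graphs satisfying Assumption 3. For $\nu=1$, a uniformly random relabeling has $\mathbb E\,T\asymp N^{24/7}$.*

The first three cases are as follows.

| Slow graph | Same fast graph | Fibonacci relabeling | Best possible fast graph |
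|---|---|---|---|
| Ring | $N^{27/7}$ | $N^{15/7}$ | $N^{15/7}$ |
| 2-dimensional torus | $N^{15/7}$ | $N^{9/7}$ | $N^{9/7}$ |
| 3-dimensional torus | $N^{11/7}$ | $N$ | $N$ |

## 4. Convergence analysis

The analysis has two steps. First, we show that the consensus error behaves as if the data passed once through the fast graph and then once through the slow graph. This gives Theorem 1. Second, we construct relabelings for which this composition has small norm.

### 4.1 The error for a given pair of graphs

Stack the nodes' vectors in $\mathbb R^N\otimes\mathbb R^d$. Graph matrices act on the first factor and the $A_{lm}$ act on the second, so each graph matrix commutes with each $A_{lm}$. The matrices $L$ and $M$ need not commute. A hat denotes subtraction of the average over the nodes, and $|z|=(\mathbb E\|z\|^2/N)^{1/2}$.

Choose $P\succ0$ with $PA_{11}+A_{11}^TP=I$. There are constants $\mu>0$ and $t_0$ such that
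$$\|(1-\lambda)I-\alpha_tA_{11}\|_P\le1-\mu(\lambda+\alpha_t),\qquad \lambda\in[0,1],\ t\ge t_0.\tag{4}$$
For $\lambda\le1/2$, this follows from $\|I-sA_{11}\|_P\le1-cs$ for small $s\geq 0$. For $\lambda>1/2$, the left side is at most $1/2+C\alpha_t$. Since $W$ is symmetric, (4) shows that $W-\alpha_tA_{11}$ contracts the corresponding norm $|\cdot|_P$ by the factor $1-\mu\alpha_t$. By homogeneity and compactness, we also have
$$\|(\lambda I+\alpha A_{11})^{-1}\|\le C/(\lambda+\alpha),\qquad\lambda\ge0,\ \alpha>0.\tag{5}$$

Put
$$S_k=\frac{\sqrt{\kappa/N}+R_1\chi_k+R_2\tau}{k+1}.$$
By (3),
$$S_0\gtrsim1+R_1+R_2,\qquad S_t\le\Big(\frac{k+1}{t+1}\Big)^2S_k\quad(t\le k).\tag{6}$$
For fixed $m$ and $c$, we have $k^me^{-ck/\tau}\le1$ whenever $k\ge C\tau\log(2\tau)$ and $C$ is large enough. We use this fact repeatedly.

Consider the recursion without feedback, started from $u_0=p_0=0$:
$$u_{t+1}=(W-\alpha_tA_{11})u_t+\alpha_t(\hat b_1-\hat\xi_t),\qquad p_{t+1}=Vp_t+\beta_t(\hat b_2-A_{21}u_t-\hat\psi_t).$$
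Let $G_k=\alpha_k(L+\alpha_kA_{11})^{-1}$.

**Lemma 1.** *For $k\ge C\tau\log(2\tau)$,*
$$\big|\mathbb Ep_k-\beta_kM^+(\hat b_2-A_{21}G_k\hat b_1)\big|\lesssim\Big(\frac\tau k+\frac1{k\alpha_k}\Big)S_k,\qquad |p_k-\mathbb Ep_k|^2\asymp\frac{\kappa}{Nk^2}.$$
*Moreover, $|p_k|\lesssim S_k$.*

*Proof.* **The mean of $u_t$.** On the $\lambda$-eigenspace of $L$, the map from $\hat b_1$ to $\mathbb Eu_t$ is given by a $d\times d$ matrix $U_t(\lambda)$. Similarly, $G_t$ acts there as $G_t(\lambda)=\alpha_t(\lambda I+\alpha_tA_{11})^{-1}$. Let $f_t=\alpha_t/(\lambda+\alpha_t)$. By (5) and the identity
$$G_t(\lambda)-G_{t+1}(\lambda)=(\alpha_t-\alpha_{t+1})\lambda(\lambda I+\alpha_tA_{11})^{-1}(\lambda I+\alpha_{t+1}A_{11})^{-1},$$
we have $\|G_t(\lambda)\|\lesssim f_t$ and $\|G_t(\lambda)-G_{t+1}(\lambda)\|\lesssim f_t/(t+1)$.

The difference $\Theta_t=U_t(\lambda)-G_t(\lambda)$ satisfies
$$\Theta_{t+1}=\big((1-\lambda)I-\alpha_tA_{11}\big)\Theta_t+G_t(\lambda)-G_{t+1}(\lambda).$$
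With $h_t=f_t/((t+1)(\lambda+\alpha_t))$, (4) gives
$$\|\Theta_{t+1}\|_P\le\big(1-\mu(\lambda+\alpha_t)\big)\|\Theta_t\|_P+C(\lambda+\alpha_t)h_t,\qquad t\ge t_0.$$
After increasing $t_0$, we have $h_{t+1}\ge(1-\frac2{t+1})h_t\ge(1-\frac{\mu\alpha_t}2)h_t$ for $t\ge t_0$. For $t\le t_0$, we have $h_t\ge c$ and $\|\Theta_t\|\le C$. Induction therefore gives $\|\Theta_t\|\lesssim h_t$, uniformly in $\lambda$. Since $U_{t+1}-U_t=-(\lambda I+\alpha_tA_{11})\Theta_t$, it follows that
$$\|\Theta_t\|\lesssim\frac{f_t}{(t+1)\alpha_t},\qquad\|U_t\|\lesssim f_t,\qquad\|U_{t+1}-U_t\|\lesssim\frac{f_t}{t+1}.\tag{7}$$

**The mean of $p_t$.** If a matrix function satisfies $\|H(\lambda)\|\le Kf_t$ on $[0,1]$, then
$$\|M^+H(L)\|\le\|M^+F_t\|\,\|F_t^{-1}H(L)\|\le K\chi_t.\tag{8}$$
Let $m_t=\beta_tM^+(\hat b_2-A_{21}\mathbb Eu_t)$. By (7) and (8), $|m_t|\lesssim S_t$ and $|m_t-m_{t+1}|\lesssim S_t/(t+1)$. Furthermore,
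$$\mathbb Ep_{t+1}-m_{t+1}=V(\mathbb Ep_t-m_t)+m_t-m_{t+1}.$$
The norm of $V$ on $\mathbf 1^\perp$ is $1-1/\tau$. Unrolling the recursion, splitting the sum at $k/2$ and using (6), we obtain
$$|\mathbb Ep_k-m_k|\lesssim\Big(\frac\tau k+k^2e^{-k/(2\tau)}\Big)S_k\lesssim\frac\tau kS_k .$$
By (7) and (8), replacing $\mathbb Eu_k$ with $G_k\hat b_1$ changes $m_k$ by at most $CS_k/(k\alpha_k)$. This proves the first claim, and also $|\mathbb Ep_k|\lesssim S_k$.

**The variance.** Let $v$ be a unit eigenvector of $M$ with eigenvalue $\eta>0$, and put $\gamma_t=\beta_t(1-\eta)^{k-1-t}$ for $0\le t<k$. Since $\eta\ge1/\tau$, splitting at $k/2$ gives $\sum_t\gamma_t^2\asymp1/(k^2\eta)$. The $v$-component of $p_k-\mathbb Ep_k$ is
$$-\sum_{t<k}\gamma_tv^T\psi_t+\sum_{s<t<k}\gamma_t\alpha_sA_{21}v^T\Phi_{t,s}\hat\xi_s,\qquad\Phi_{t,s}=\prod_{s<r<t}(W-\alpha_rA_{11}).$$
The first sum has second moment at most $C\sum_t\gamma_t^2$.

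For the second sum, (4) gives
$$\alpha_s\|\Phi_{t,s}\|\lesssim K(t,s):=\alpha_s\exp\Big(-\mu\sum_{s<r<t}\alpha_r\Big).$$
Because $\log(\alpha_r/\alpha_{r+1})=o(\alpha_r)$, we also have $K(t,s)\lesssim\alpha_t\exp(-\frac\mu2\sum_{s<r<t}\alpha_r)$. Comparison with $\int_0^\infty e^{-\mu z/2}dz$ shows that all row and column sums of $K$ are bounded. The coefficient of each $\xi_s$ has rank at most $d$. By independence and the Schur test, the second sum thus has second moment at most
$$C\sum_s\Big(\sum_{t>s}\gamma_tK(t,s)\Big)^2\lesssim\sum_t\gamma_t^2 .$$

For the lower bound, the second moment of the whole component is linear and monotone in $\Gamma$, and $\Gamma\succeq c\operatorname{diag}(0,I)$. It is therefore at least $c\sum_t\gamma_t^2$. Summing over an orthonormal eigenbasis of $\mathbf 1^\perp$ and dividing by $N$ completes the proof. ∎

**Lemma 2.** *For $k\ge C\tau\log(2\tau)$, we have $|\hat y_k-p_k|\lesssim(\tau/k)S_k$.*

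*Proof.* Let $X_t=|\hat x_t-u_t|_P$ and $Y_t=|\hat y_t-p_t|$. Subtracting the recursions gives, for $t\ge t_0$ and a constant $C_1$,
$$X_{t+1}\le(1-\mu\alpha_t)X_t+C_1\alpha_t(Y_t+|p_t|),\tag{9}$$
$$Y_{t+1}\le(1-1/\tau)Y_t+C_1\beta_t(X_t+Y_t+|p_t|).\tag{10}$$
Put $Z_t=\max\{\mu X_t/(4C_1),\,Y_t\}$.

We start with a polynomial bound. By (4) and (6), $|u_t|\lesssim S_0$, so $q:=\max_{t\le k}|p_t|\lesssim kS_0$. By (9) and (10), for $t_0\le t<k$,
$$\max\{Z_{t+1},q\}\le(1+C\beta_t)\max\{Z_t,q\}.$$
Since $Z_{t_0}\lesssim S_0$, this and (6) give $Z_t\le k^CS_k$ for $t\le k$.

Now let $k/2\le t\le k$. By Lemma 1 and (6), $|p_t|\le q':=CS_k$. On this interval, $\tau\beta_t$ is smaller than any prescribed constant. Thus (9) and (10) give
$$\frac{\mu X_{t+1}}{4C_1}\le\Big(1-\frac{3\mu\alpha_t}4\Big)Z_t+\frac{\mu\alpha_t}4q',\qquad Y_{t+1}\le\Big(1-\frac3{4\tau}\Big)Z_t+\frac{q'}{4\tau}.$$
Hence $(Z_t-q')_+$ contracts at each step by the factor $1-c\min\{\alpha_k,1/\tau\}$. For $3k/4\le t\le k$, we conclude that
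$$Z_t\le q'+k^Ce^{-ck\min\{\alpha_k,1/\tau\}}S_k\lesssim S_k .$$
Unrolling (10) over this last interval gives $Y_k\lesssim(e^{-ck/\tau}+\tau/k)S_k\lesssim(\tau/k)S_k$. ∎

**Lemma 3.** *For $k\ge C$,*
$$\frac1{Nk}\lesssim\mathbb E\|\bar y_k-y^*\|^2\lesssim\frac1{Nk}+\frac1{k^2}.$$

*Proof.* The averages follow the centralized recursion. After subtracting their means and multiplying by $\sqrt N$, the noise covariance is $\Gamma$, so the second moments do not depend on $N$.

We apply [10, Theorems 2.6 and 2.8]. For our step sizes and noise, these results require that the eigenvalues of $A_{11}$ and $\Delta-I/(2\beta_0)$ have positive real parts. They show that $N\beta_k^{-1}\operatorname{Cov}(\bar y_k)$ converges to the solution $\Sigma$ of
$$\Delta\Sigma+\Sigma\Delta^T-\Sigma/\beta_0=\operatorname{Cov}(\psi_0^1-A_{21}A_{11}^{-1}\xi_0^1)\succ0 .$$
The variance of $\bar y_k$ is therefore of order $1/(Nk)$.

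For the mean, put $y'_k=\mathbb E\bar y_k-y^*$ and $x'_k=\mathbb E\bar x_k-x^*+A_{11}^{-1}A_{12}y'_k$. Then
$$y'_{k+1}=(I-\beta_k\Delta)y'_k-\beta_kA_{21}x'_k,$$
$$x'_{k+1}=(I-\alpha_kA_{11})x'_k-\beta_kA_{11}^{-1}A_{12}(\Delta y'_k+A_{21}x'_k).$$
Assumption 1 gives a norm and a number $\delta>0$ with $\|I-\beta_k\Delta\|_*\le1-(1+\delta)/(k+1)$ for large $k$. Fix a sufficiently small $\epsilon>0$. Since $\beta_k/\alpha_k\to0$, the quantity $\|y'_k\|_*+\epsilon\|x'_k\|_P$ contracts by the factor $1-1/(k+1)$ for all large $k$. Hence $\|y'_k\|\lesssim1/k$. ∎

**Proof of Theorem 1.** We have
$$M^+A_{21}G_k=(M^+F_k\otimes A_{21})\,F_k^{-1}G_k .$$
The operator $F_k^{-1}G_k=(L+\alpha_kI)(L+\alpha_kA_{11})^{-1}$ preserves $\mathbf 1^\perp\otimes\mathbb R^d$. Its norm is at most $C$ by (5), and the norm of its inverse is at most $\max\{1,\|A_{11}\|\}$. Thus $\|M^+A_{21}G_k\|\asymp\chi_k$. Using the triangle inequality for the upper bound, and varying $\hat b_1$ and $\hat b_2$ one at a time for the lower bound, we get
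$$\sup_b\big|M^+(\hat b_2-A_{21}G_k\hat b_1)\big|\asymp R_1\chi_k+R_2\tau .$$

If the constant in $k\ge C\tau\log(2\tau)$ is large, the errors in Lemmas 1 and 2 are an arbitrarily small fraction of $S_k$. Since $|p_k|^2=|\mathbb Ep_k|^2+|p_k-\mathbb Ep_k|^2$, we obtain $\mathcal D_k\asymp S_k^2$.

Finally,
$$\frac1N\sum_i\mathbb E\|y_k^i-y^*\|^2=|\hat y_k|^2+\mathbb E\|\bar y_k-y^*\|^2 .$$
Lemma 3 gives the bound on $\mathcal E_k$. Its term $1/k^2$ is absorbed because $\kappa/N\ge1/2$. ∎

### 4.2 Overlaying two arbitrary graphs

We now look for a permutation that makes $M^+\Pi L_0^+$ small, where $L_0=I-W_0$. The first lemma represents the columns of a Laplacian pseudoinverse as a linear image of a curve with unit steps. Its proof combines Kirchhoff's formula with the standard dyadic factorization of intervals (see, e.g., [12]).

**Lemma 4.** *Let $V$ be $\omega$-connected. The nodes can be numbered so that $M^+e_i=Bz_i$, where $B$ is a linear map and $z_1,\dots,z_N$ are vectors in a Euclidean space with*
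$$\sum_iz_i=0,\qquad\|z_{i+1}-z_i\|\le1,\qquad\|B\|_F\le C\omega^{-1}\sqrt N\log N .$$

*Proof.* Let $\mathcal T$ be a random spanning tree, chosen with probability proportional to the product of its edge weights. Kirchhoff's formula [4, §II.1] states that the electrical flow with given sources and sinks is the expectation of the unique flow on $\mathcal T$ with those sources and sinks. Let $Q$ be the orthogonal projection onto $\mathbf 1^\perp$. For an edge $ij$, the formula reads
$$v_{ij}M^+(e_i-e_j)=\mathbb E\big[\mathbf 1\{ij\in\mathcal T\}\,Q\mathbf 1_{\mathcal T_i}\big],\tag{11}$$
where $\mathcal T_i$ is the component of $i$ in $\mathcal T-ij$.

For each tree, fix a root and list the nodes in depth-first order. Either $\mathcal T_i$ or its complement is an interval of this list. Passing to the complement changes only the sign of $Q\mathbf 1_{\mathcal T_i}$. Put $\ell=\lceil\log_2N\rceil+1$. Every interval of the list is a disjoint union of at most $2\ell$ dyadic intervals, and the sizes of all dyadic intervals sum to at most $N\ell$.

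Consider arrays $z(\mathcal T,I)$ indexed by a tree and one of its dyadic intervals, with norm $\|z\|^2=\mathbb E\sum_Iz(\mathcal T,I)^2$. Define
$$B_0z=Q\,\mathbb E\sum_Iz(\mathcal T,I)\mathbf 1_I .$$
Then $\|B_0\|_F^2\le\mathbb E\sum_I|I|\le N\ell$. By (11), if $v_{ij}\ge\omega$, then $M^+(e_i-e_j)$ is the image under $B_0$ of an array of norm at most $\sqrt{2\ell}/\omega$.

By Sekanina's theorem [15], the nodes of a connected graph can be numbered so that consecutive nodes are at distance at most three. Apply this to the graph of edges of weight at least $\omega$, and let $B=3\sqrt{2\ell}\,B_0/\omega$. Then $M^+(e_{i+1}-e_i)=B\zeta_i$ with $\|\zeta_i\|\le1$. Choose the $z_i$ with $z_{i+1}-z_i=\zeta_i$ and $\sum_iz_i=0$. The vector $Bz_i-M^+e_i$ does not depend on $i$ and sums to zero over $i$, so it vanishes. ∎

The next lemma matches two such curves so that they are almost uncorrelated. We use the following consequence of the Gram–Schmidt walk [1, Theorem 1.3 of the arXiv version].

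> **Vector balancing.** Given vectors $Y_l$ of Euclidean norm at most $1$ and numbers $s_l\in[0,1]$, there are random $\varepsilon_l\in\{0,1\}$ such that $\sum_l(\varepsilon_l-s_l)Y_l$ has mean zero and covariance at most $10I$.

The recursive halving below is modeled on low-discrepancy nets [13]. Vector balancing was used to construct quasi-Monte Carlo point sets in [2].

**Lemma 5.** *Let $z_1,\dots,z_N$ and $z'_1,\dots,z'_N$ each sum to zero and have consecutive differences of norm at most $1$. There is a random permutation $\pi$ such that $Z=\sum_iz_i(z'_{\pi(i)})^T$ satisfies, for every matrix $U$,*
$$\mathbb E\langle U,Z\rangle^2\le CN^2\log N\,\|U\|_F^2 .$$

*Proof.* **The state.** We maintain a partition of $\{1,\dots,N\}$ into intervals $J$, and a second partition into sets $\Omega_J$ with $|\Omega_J|=|J|$. The final permutation will map $\Omega_J$ onto $J$. We keep each $\Omega_J$ evenly spread, in the sense that
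$$\Big||\Omega_J\cap[1,t]|-\frac{t|J|}N\Big|\le36,\qquad t=0,\dots,N.\tag{12}$$
Let $\bar z'_J$ be the average of $z'_j$ over $J$, and track the matrix
$$\sum_J\sum_{i\in\Omega_J}z_i(\bar z'_J)^T.\tag{13}$$
Initially there is one interval, and (13) is zero. At each level we halve every interval that has more than one element. After $\lceil\log_2N\rceil$ levels, all intervals are singletons and (13) equals $Z$.

**One level.** Split an interval $J$ of size $m\ge2$ into intervals $J_0,J_1$ with $|J_0|=\lfloor m/2\rfloor=qm$. Then $q\in[1/3,1/2]$. Give each $i\in\Omega_J$ the weight $\theta_i=q$. The contribution of $J$ to (13) is
$$\sum_{i\in\Omega_J}z_i\big(\theta_i\bar z'_{J_0}+(1-\theta_i)\bar z'_{J_1}\big)^T.\tag{14}$$
We will round the weights to $\{0,1\}$ while preserving their sum. The elements of weight one then form $\Omega_{J_0}$, and the others form $\Omega_{J_1}$.

A *move* is a vector $h$ with sum zero and $\|h\|_1\le2$, supported on at most $22$ consecutive elements of $\Omega_J$. By (12), its support has diameter at most $(21+72)N/m$. Adding $sh$ to $\theta$ changes (14) by $sY_h$, where
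$$Y_h=\Big(\sum_ih_iz_i\Big)(\bar z'_{J_0}-\bar z'_{J_1})^T,\qquad\|Y_h\|_F\le\frac{93N}m\cdot m=93N.\tag{15}$$

Cut $\Omega_J$ into blocks of $6$ to $11$ consecutive elements, using a single block if $m<6$. The rounding takes at most eleven rounds.

*First round.* Consider a boundary between two blocks, after the first $t$ elements of $\Omega_J$, at which $qt$ is not an integer. Let $h$ be the uniform probability vector on the left block minus that on the right block. Add $(\varepsilon-s)h$ to $\theta$, where $s$ is the fractional part of $qt$ and $\varepsilon\in\{0,1\}$. This rounds the cumulative weight at that boundary and leaves it unchanged at the other boundaries. Do this at all such boundaries. A block of size $r$ now has equal weights, with an integer total that differs from $qr$ by less than $2$. If the block was changed, then $r\ge6$ and $2\le qr\le r-3$. All weights therefore remain in $[0,1]$.

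*Later rounds.* Suppose that a block has $r$ fractional weights, all equal to $j/r$ for an integer $0<j<r$. Let $h$ be the unit vector at the first of them minus the uniform probability vector on the other $r-1$. Add $(\varepsilon-j/r)h$ to $\theta$, with $\varepsilon\in\{0,1\}$. The first weight becomes $\varepsilon$, and the others become $(j-\varepsilon)/(r-1)\in[0,1]$. After at most ten such rounds, all weights are integers.

For every choice of the $\varepsilon$'s, the final weight of the first $t$ elements of $\Omega_J$ differs from $qt$ by at most $12$. The left side of (12), for either $J_0$ or $J_1$, is then at most $12+\frac23\cdot36=36$. Thus (12) is preserved.

**The random choices.** In each round, choose the $\varepsilon$'s of all moves in all intervals jointly, by applying vector balancing to the matrices $Y_h/(93N)$. The tracked matrix is then a martingale that starts at zero and has at most $11\lceil\log_2N\rceil$ increments. By (15), each increment has conditional covariance at most $10(93N)^2I$. Adding these covariances proves the lemma. ∎

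### 4.3 Transient times

**Lemma 6.** *In the setting of Theorem 2, let $k_*=\min\{k\ge1:N\chi_k^2\le k\}$. Then*
$$T(W,V)\asymp\kappa+k_*,\qquad(N\tau^2)^{3/7}\lesssim k_*\lesssim(N\Lambda^2)^{3/7}.$$

*Proof.* The bounds on $k_*$ follow from (3) with $a=2/3$.

The number $N\kappa$ is the sum of the effective resistances over all pairs of nodes, and each resistance is at most $N/\omega$. Hence
$$\tau\le\kappa\le N^2/\omega.\tag{16}$$
It follows that $k_*/(\tau\log(2\tau))\gtrsim N^{1/7}/\log N$. For any fixed $c'>0$ and large $N$, Theorem 1 therefore applies to all $k\ge\lfloor c'(\kappa+k_*)\rfloor$. It gives
$$Nk\,\mathcal D_k\asymp(\kappa+N\chi_k^2)/k.\tag{17}$$

Since $\chi_k$ is nonincreasing, $Nk\mathcal D_k\le1$ for all $k\ge C(\kappa+k_*)$.

For the lower bound, take $k=\lfloor c'(\kappa+k_*)\rfloor$ with $c'$ small. Either $\kappa\ge k_*$, or $k<k_*$ and $N\chi_k^2\ge N\chi_{k_*-1}^2>k_*-1$. In both cases $\kappa+N\chi_k^2\ge(\kappa+k_*)/2$. By (17), $Nk\mathcal D_k>1$ if $c'$ is small enough. ∎

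**Proof of Theorem 2.** Part (d) is contained in Lemma 6.

(a) If $W=V$, then $\Lambda=\tau^2$ and
$$\chi_k=\frac{\tau\alpha_k}{\alpha_k+1/\tau}\ge\frac12\min\{\tau,\alpha_k\tau^2\}.$$
Thus $k_*\gtrsim\min\{N\tau^2,(N\tau^4)^{3/7}\}=(N\tau^4)^{3/7}$. Lemma 6 gives the matching upper bound and the claim.

(b) Let $g_i=M^+e_i$. We first bound $\|g_i\|$. For a unit vector $u$, the vector $f=M^+u$ has mean zero, $\|f\|\le\tau$ and $f^TMf\le\tau$. Join $i$ to a node $j$ with $f_if_j\le0$ by a simple path whose edges have weight at least $\omega$. Summing the increments of $f|f|$ along the path and using the Cauchy–Schwarz inequality gives
$$f_i^2\le\sum_{rs\text{ on the path}}|f_r-f_s|\,(|f_r|+|f_s|)\le2\tau\sqrt{\tau/\omega}.$$
Since $f_i=g_i^Tu$, we obtain $\rho:=\max_i\|g_i\|^2\lesssim\tau^{3/2}$.

We next use the matrix Bernstein inequality for permutations [11, Corollary 10.3]. Let $(H_{ij})_{i,j\le N}$ be symmetric $D\times D$ matrices with sum zero and norms at most $\rho$. For a uniformly random permutation $\pi$, it states that
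$$\mathbb E\,\lambda_{\max}\Big(\sum_iH_{i\pi(i)}\Big)\le C\big(s\sqrt{\log D}+\rho\log D\big),\qquad s^2=\frac1N\Big\|\sum_{i,j}H_{ij}^2\Big\| .$$
Take
$$H_{ij}=\begin{pmatrix}0&g_ig_j^T\\g_jg_i^T&0\end{pmatrix}.$$
These matrices sum to zero because $\sum_ig_i=0$, and $s^2=\|M^+\|_F^2\tau^2/N\le\rho\tau^2$. With $\Pi=\sum_ie_ie_{\pi(i)}^T$ and $W=\Pi V\Pi^T$, the largest eigenvalue above is $\|M^+\Pi M^+\|=\Lambda$. Hence $\mathbb E\Lambda\lesssim\tau^{7/4}\log N$. Lemma 6 and Jensen's inequality give (b).

(c) Apply Lemma 4 to $V$ and to $W_0$, numbering each graph in its own order. This gives $M^+e_i=Bz_i$ and $L_0^+e_j=B'z'_j$. Take $\pi$ from Lemma 5, and let $\Pi=\sum_ie_ie_{\pi(i)}^T$. Then $M^+\Pi L_0^+=BZ(B')^T$. Applying Lemma 5 to each entry of this matrix yields
$$\mathbb E\|M^+\Pi L_0^+\|_F^2\le CN^2\log N\,\|B\|_F^2\|B'\|_F^2\le C\omega^{-4}N^4(\log N)^5 .$$
Fix a permutation that satisfies this bound, and put $W=\Pi W_0\Pi^T$. Then $\Lambda=\|M^+\Pi L_0^+\|\lesssim N^2(\log N)^{5/2}$. Lemma 6 and (16) give
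$$T(W,V)\lesssim N^2+\big(N^5(\log N)^5\big)^{3/7}\lesssim(N\log N)^{15/7}.\qquad∎$$

**Proof of Theorem 3.** The characters $m\in\mathbb Z_n^\nu$ diagonalize $M$, with eigenvalues $\frac1\nu\sum_j\sin^2(\pi m_j/n)$. Hence $\tau\asymp n^2$. Summing the reciprocal eigenvalues shows that $\kappa$ has order $N^2$ for $\nu=1$, order $N\log N$ for $\nu=2$, and order $N$ for $\nu\ge3$. Theorem 2(a) now gives $T(V,V)$.

**The Fibonacci relabeling.** Since $\gcd(g,n)=1$, multiplication by $g$ permutes the nodes, so $W$ is a relabeling of $V$. The same characters diagonalize $L$, with eigenvalues $\frac1\nu\sum_j\sin^2(\pi gm_j/n)$.

We use a classical property of Fibonacci lattices [13, Chapter 5] and include its proof. Given $m\ne0$, choose $j$ with $m_j\ne0$. Take representatives $r\equiv m_j$ and $s\equiv gm_j$ modulo $n$ in $[-n/2,n/2]$, and write $gr-s=nl$. The integer $l^2+lr-r^2$ is nonzero because $\sqrt5$ is irrational. Cassini's identity $g^2+gn-n^2=\pm1$ gives
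$$n^2\le n^2|l^2+lr-r^2|=\big|\pm r^2+s^2-(2g+n)rs\big|\le\frac{n^2}2+3n|rs| .$$
Thus $|rs|\ge n/6$. The product of the eigenvalues of $M$ and $L$ at $m$ is therefore at least
$$\frac1{\nu^2}\Big(\frac{2r}n\Big)^2\Big(\frac{2s}n\Big)^2\ge\frac4{9\nu^2n^2}.$$
Hence $\Lambda\lesssim\tau$. Lemma 6 gives $T(W,V)\asymp\kappa+(N\tau^2)^{3/7}$, which has the stated order. By Theorem 2(d), this order is optimal among all fast graphs.

**The randomly relabeled ring.** By symmetry, $\mathbb E[\Pi(M^+)^2\Pi^T]=\|M^+\|_F^2\,Q/(N-1)$. Since $\|M^+\|_F^2\asymp N^4$,
$$\mathbb E\Lambda^2\le\mathbb E\|M^+\Pi M^+\|_F^2=\frac{\|M^+\|_F^4}{N-1}\lesssim N^7 .$$
Lemma 6 and Jensen's inequality give $\mathbb E\,T\lesssim N^{24/7}$.

For the lower bound, let $f_i=\sqrt{2/N}\cos(2\pi i/N)$. This is a unit eigenvector of $M$ with eigenvalue $1/\tau$, and $\Pi f$ is such an eigenvector of $L$. Hoeffding's combinatorial central limit theorem [8] states that $\sqrt{N-1}\,f^T\Pi f$ is asymptotically standard normal for mean-zero unit vectors with $N\max_if_i^4\to0$. For large $N$, we therefore have $|f^T\Pi f|\ge N^{-1/2}$ with probability at least $1/4$. On this event,
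$$\chi_k\ge|f^TM^+F_k\Pi f|\ge\frac{\min\{\tau,\alpha_k\tau^2\}}{2\sqrt N},$$
so $k_*\gtrsim\tau^{12/7}\asymp N^{24/7}$. ∎

**Remark 1.** The condition $R_2=0$ marks where relabeling helps. If $R_2$ is a positive constant, then Theorem 1, together with $\chi_k\le\tau$ and $\kappa\le N\tau$, gives $T(W,V)\asymp N\tau^2$ for every fast graph.

**Remark 2.** Retuning the exponent $a$ does not let a single ring catch up. For any fixed $a\in(1/2,1)$, Theorem 1 and the formula for $\chi_k$ in the proof of Theorem 2(a) give $T(V,V)\gtrsim N^{9/(1+2a)}\ge N^3$ on the ring.

## 5. Concluding Remarks

The performance of distributed two-time-scale SA depends on the relative position of its two graphs. When only the fast equation is heterogeneous, relabeling one graph lowers the worst-case transient time on bounded-degree networks from order $N^{27/7}$ to $N^{15/7}$, up to logarithms. The total number of messages stays the same, although the relabeled graph generally uses different links.

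Our analysis assumes common matrices $A_{lm}$, symmetric lazy weights and independent additive noise. It does not cover the multiplicative and Markovian noise of reinforcement learning. We also do not know whether the logarithmic factor in Theorem 2(c) can be removed, or how much of the gain remains when both graphs must lie in a given physical network.
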